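\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof of Two-loop Policy Gradient\\ for General-sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two-loop policy gradient algorithms of Chen and Li (2022) for general-sum stochastic games. Their main theorems state that the iterates form a weighted asymptotic Nash equilibrium when a Minty variational inequality is solvable. We give a short, self-contained proof for the same algorithms, built on one contraction inequality. With sampled pseudo gradients, the inner loop needs only this inequality and a variance bound. With exact pseudo gradients, it needs one further energy estimate. A two-state example shows that both theorems are false under the printed assumptions. The missing condition is that every first-order Nash equilibrium is a Nash equilibrium. We prove both theorems under this condition, show that it is also necessary in the exact case, and verify it for policy classes closed under policy improvement. The proof gives faster rates and, in the exact case, convergence to zero of the Nash gap of the last iterate.
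\end{abstract}

\noindent\textbf{Keywords:} stochastic game, policy gradient, Nash equilibrium, proximal point, contraction

\section{Introduction}

In a stochastic game \citep{Shapley}, several agents control a common Markov chain, and each seeks to maximize its own discounted reward. Policy gradient methods suit this setting because an agent can estimate its gradient from the states, its own actions and its own rewards. Their convergence depends on the structure of the game. \citet{Daskalakis} treated two-player zero-sum games, and \citet{Leonardos} treated Markov potential games. For general-sum games with direct parameterization, \citet{ZhangRenLi} identified Nash equilibria with first-order equilibria, a result extended to general utilities by \citet{Barakat}. \citet{Giannou} obtained local convergence near second-order stationary equilibria. \citet{Anagnostides} obtained global guarantees for a class of single-controller games by generalizing the Minty condition.

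\citet{ChenLi} proposed two algorithms for games that satisfy the Minty condition. The outer loop is the inexact proximal point method of \citet{Liu}, and the inner loop is the single-call extra-gradient method of \citet{Popov}. Their Theorem 20 states that exact pseudo gradients yield a $k^{1/2}$-weighted asymptotic Nash equilibrium. Their Theorem 23 states that sampled pseudo gradients yield a $k^{1/4}$-weighted one in probability. Following \citet{Hsieh}, they analyse the inner loop by a recursion in three consecutive iterates, once for each algorithm. They convert the resulting distance bound into a gap bound by Lemma 10 of \citet{Liu}, and then convert it back. The sampled case also uses a concentration inequality and Chung's lemma. \citet{Alacaoglu} gave a more modular analysis of inexact proximal iterations, with errors measured by distances. They use a different inner solver, and its convergence theorem is a separate ingredient.

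These analyses treat the subproblem as a general strongly monotone variational inequality. Our simplification comes from using its special form: up to scaling, its operator is the identity minus a contraction. A plain projected step therefore contracts toward the proximal point. When the stepsizes decrease, an extra-gradient step is a plain step with a second-order error, so the sampled case needs no extra-gradient theory. When the stepsize is constant, the same form makes the operator cocoercive, and this replaces the three-iterate recursion. One telescoping inequality then handles the outer loop of both algorithms. The conversion lemma, concentration and Chung's lemma are not needed, and we use no lemma of \citet{ChenLi}.

Several ingredients are known. Obtaining an implicit step from a contraction goes back to \citet{Nemirovski}; see also \citet{Cevher}. Our outer estimate is the standard quasi-nonexpansiveness argument, as in \citet{Alacaoglu}. The first step of our energy estimate is Popov's, and \citet{Ene} also use cocoercivity to control extra-gradient errors.

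The two theorems cannot be proved exactly as printed, because they are false in that form. We make the following amendments, and Section~\ref{sec:examples} gives a counterexample for each.
\begin{itemize}
\item[(i)] We require that first-order Nash equilibria be Nash equilibria. Chen and Li derive this from their gradient domination lemma (Lemma 11), which fails for general concave parameterizations. In the exact case we prove that the condition is necessary and sufficient. Our theorem therefore covers every game in which their conclusion is true.
\item[(ii)] The sampling horizon must be large, as it is taken to be in their proof of Theorem 23.
\item[(iii)] We allow every constant stepsize satisfying the inequality used in their proof. The interval displayed in their Algorithm 1 omits a factor and can be too large.
\end{itemize}

Section~\ref{sec:problem} describes the game, and Section~\ref{sec:char} relates its equilibria to the pseudo gradient. Sections~\ref{sec:exact} and~\ref{sec:unknown} prove the two theorems. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes.

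Our notation is as follows. The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $x_+=\max\{x,0\}$. The letter $C$ denotes constants that depend only on the game and on the parameters $L$, $\beta$, $\eta$, $l_1$ of the algorithms.

\section{Problem Formulation}\label{sec:problem}

The game $\Gamma$ consists of
\begin{itemize}
\item[(i)] agents $i=1,\dots,N$, a state space $\mathcal S$ and action spaces $\mathcal A_i$, these spaces being compact subsets of Euclidean spaces;
\item[(ii)] a transition density $\rho(s'\mid s,a)$, where $a=(a_i)_{i=1}^N$ is the joint action;
\item[(iii)] measurable rewards $r_i(s,a)$ and a discount factor $\gamma\in(0,1)$.
\end{itemize}
On finite spaces, densities refer to counting measure. Given the state $s(t)$, the agents draw their actions $a_i(t)$ independently from densities $\pi_{\theta_i}(\cdot\mid s(t))$, where $\theta=(\theta_i)_{i=1}^N\in\Theta=\prod_i\Theta_i$. With $r_{i,t}=r_i(s(t),a(t))$, the total rewards and the Nash gaps are
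\[
J_i(\theta)=\E_\theta\sum_{t\ge0}\gamma^tr_{i,t},\qquad
R_i(\theta)=\sup_{w_i\in\Theta_i}J_i(w_i,\theta_{-i})-J_i(\theta),\qquad
R=\max_iR_i .
\]
Thus $\theta$ is a Nash equilibrium exactly when $R(\theta)=0$. In the algorithms, $\theta_k\in\Theta$ denotes the $k$th joint parameter.

\begin{definition}[\citealp{ChenLi}]
For $\kappa\in[0,1]$, put
\[
\epsilon_K=\max_i\frac{\sum_{k=1}^Kk^\kappa R_i(\theta_k)}{\sum_{k=1}^Kk^\kappa}.
\]
The sequence $(\theta_k)$ is a \emph{$k^\kappa$-weighted asymptotic Nash equilibrium} (in probability) if $\epsilon_K\to0$ (in probability).
\end{definition}

Since $\sum_{k\le K}k^\kappa\ge K^{1+\kappa}/2$, the weights can be removed at once:
\begin{equation}\label{eq:weights}
\epsilon_K\le\frac2K\sum_{k=1}^KR(\theta_k).
\end{equation}

\begin{remark}
For measurability, Chen and Li take the supremum in $R_i$ over countable subsets of $\Theta_i$. The functions $J_i$ and $R_i$ are continuous by Proposition~\ref{prop:gradient} and compactness. Hence $\epsilon_K$ is measurable, bounds their quantity from above, and equals it for dense subsets. Their algorithms output $\theta_{\tau_K}$, where $\tau_K\in\{1,\dots,K\}$ is drawn independently with probabilities proportional to $k^\kappa$. We have $\max_i\E[R_i(\theta_{\tau_K})\mid\theta_1,\dots,\theta_K]=\epsilon_K$, so their assertion about this output is also covered.
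\end{remark}

\section{Characterization of Nash Equilibrium}\label{sec:char}

In this section we bound the pseudo gradient $F=(-\nabla_{\theta_i}J_i)_{i=1}^N$ and relate it to the Nash gap. Assumptions 1--5 are those of \citet{ChenLi}, with the same numbers.

\begin{assumption}\label{a1}
The law of $s(0)$ does not depend on $\theta$.
\end{assumption}

\begin{assumption}\label{a2}
The rewards satisfy $|r_i|\le U_R$. Each $\Theta_i\subset\mathbb R^{d_i}$ is nonempty, compact and convex. The map $\theta_i\mapsto\pi_{\theta_i}(a_i\mid s)$ is concave and of class $C^1$.
\end{assumption}

\begin{assumption}\label{a3}
For all $i$, $s$ and $a_i$, the score $\nabla_{\theta_i}\log\pi_{\theta_i}(a_i\mid s)$ exists, has norm at most $B_\Theta$, and is $L_\Theta$-Lipschitz in $\theta_i$.
\end{assumption}

Let $\Delta$ be the diameter of $\Theta$. Write $\psi_{i,j}(\theta)=\nabla_{\theta_i}\log\pi_{\theta_i}(a_i(j)\mid s(j))$, $S_{i,t}=\sum_{j=0}^t\psi_{i,j}$ and $S_t=(S_{i,t})_{i=1}^N$. The formula below is that of \citet{Baxter}, and the Lipschitz estimate adapts the argument of \citet{ZhangKoppel}.

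\begin{proposition}\label{prop:gradient}
Under Assumptions \ref{a1}--\ref{a3},
\begin{equation}\label{eq:gradient}
F_i(\theta)=-\sum_{t\ge0}\gamma^t\,\E_\theta[r_{i,t}S_{i,t}(\theta)].
\end{equation}
Moreover, $\|F\|\le B_F$ and $F$ is $L_0$-Lipschitz, where
\[
B_F=\frac{\sqrt N\,U_RB_\Theta}{(1-\gamma)^2},\qquad
L_0=\frac{U_RL_\Theta}{(1-\gamma)^2}+\frac{\sqrt N(1+\gamma)U_RB_\Theta^2}{(1-\gamma)^3}.
\]
\end{proposition}

\begin{proof}
The law of the trajectory up to time $t$ depends on $\theta$ only through a product of policy densities, whose logarithmic gradient is $S_t(\theta)$. For a bounded function $f$ of this trajectory, we therefore have $\nabla\E_\theta f=\E_\theta[fS_t(\theta)]$. Differentiation under the integral is allowed because the scores are bounded and $\pi_{\theta_i}\le e^{B_\Theta\Delta}\pi_{\theta_i'}$. Take $f=r_{i,t}$ and sum over $t$. Since $\|S_{i,t}\|\le(t+1)B_\Theta$, the series converges uniformly, which gives \eqref{eq:gradient} and $\|F\|\le B_F$.

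Let $v=\theta-\theta'$, and let $\vartheta$ lie between $\theta$ and $\theta'$. Under $\E_\vartheta$ and given $s(j)$, the $N$ variables $\ip{\psi_{i,j}(\vartheta)}{v_i}$ are independent, centered and bounded by $B_\Theta\|v_i\|$. Their sum has second moment at most $B_\Theta^2\|v\|^2$, so $\E_\vartheta|\ip{S_t(\vartheta)}{v}|\le(t+1)B_\Theta\|v\|$. Integrating along the segment gives, also for vector-valued $f$,
\begin{equation}\label{eq:law}
\|\E_\theta f-\E_{\theta'}f\|\le(t+1)B_\Theta\|v\|\sup\|f\|.
\end{equation}
In \eqref{eq:gradient}, replace $\theta$ by $\theta'$ first in the scores and then in the law. This yields
\[
\|F_i(\theta)-F_i(\theta')\|\le U_R\sum_{t\ge0}\gamma^t\big[(t+1)L_\Theta\|v_i\|+(t+1)^2B_\Theta^2\|v\|\big].
\]
Summing the series and taking the Euclidean norm over $i$ gives $L_0$.
\end{proof}

From now on, $L>0$ is any Lipschitz constant of $F$. Chen and Li use the value
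\[
\sqrt2\,U_R(1-\gamma)^{-3}\big(L_\Theta^2+N(1+\gamma)^2B_\Theta^4\big)^{1/2},
\]
which is admissible because it is at least $L_0$.

Define the first-order gap
\[
g(\theta)=\max_{w\in\Theta}\ip{F(\theta)}{\theta-w}\ge0.
\]
Its zeros are the \emph{first-order Nash equilibria}. The condition announced in the introduction is
\begin{equation}\label{eq:E}
g(\theta)=0\ \Longrightarrow\ R(\theta)=0\qquad\text{for all }\theta\in\Theta. \tag{E}
\end{equation}
It follows from \emph{gradient domination}, by which we mean $R\le Mg$ for some constant $M$.

\begin{lemma}\label{lem:compact}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:E}, for every $\varepsilon>0$ there is $M_\varepsilon<\infty$ such that $R\le\varepsilon+M_\varepsilon g$ on $\Theta$.
\end{lemma}

\begin{proof}
The function $R$ is bounded. On the compact set $\{R\ge\varepsilon\}$, the continuous function $g$ is positive, and hence bounded away from zero.
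\end{proof}

The rest of this section verifies \eqref{eq:E} for the usual policy classes and is not used in the convergence proofs. Let $d^\theta$ be the density of the discounted state distribution $(1-\gamma)\sum_t\gamma^t\,\mathbb P_\theta(s(t)\in\cdot)$.

\begin{assumption}\label{a4}
For every $\theta\in\Theta$, the density $d^\theta$ is positive on $\mathcal S$.
\end{assumption}

Let $V_i^\theta(s)$ be the total reward of agent $i$ when $s(0)=s$, and put
\[
A_i^\theta(s,w_i)=\E_{(w_i,\theta_{-i})}\big[r_{i,0}+\gamma V_i^\theta(s(1))\mid s(0)=s\big]-V_i^\theta(s).
\]
Following \citet{Bhandari}, we call the policy classes \emph{closed under policy improvement} if, for all $\theta$ and $i$, a single $w_i^+\in\Theta_i$ maximizes $A_i^\theta(s,\cdot)$ at every state $s$. The direct and $\alpha$-greedy direct parameterizations of a finite game have this property, since their parameters are chosen separately at each state.

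\begin{proposition}\label{prop:closure}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and the policy classes are closed under policy improvement. Then \eqref{eq:E} holds. If $M_1=\sup_{i,\theta,w_i,s}d^{(w_i,\theta_{-i})}(s)/d^\theta(s)$ is finite, then $R\le M_1g$.
\end{proposition}

\begin{proof}
The proof is in Appendix A.
\end{proof}

\section{Convergence with Exact Pseudo Gradients}\label{sec:exact}

Let $\Pi$ be the Euclidean projection onto $\Theta$. It is nonexpansive and acts separately on the block of each agent. A point $y\in\Theta$ equals $\Pi(z-u)$ if and only if $\ip{z-u-y}{w-y}\le0$ for all $w\in\Theta$. Equivalently,
\begin{equation}\label{eq:three}
2\ip{u}{y-w}\le\|z-w\|^2-\|y-w\|^2-\|y-z\|^2\qquad\text{for all }w\in\Theta.
\end{equation}
Fix $\beta\in(0,1/L)$ and set
\[
\mu=\frac1\beta-L,\qquad \ell=\frac1\beta+L,\qquad \Lambda=L^2+\frac1{\beta^2},\qquad \widetilde\eta=\frac1{2\sqrt\Lambda}\le\frac\beta2 .
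\]
The operator of the $k$th subproblem is $F_k(x)=F(x)+(x-\theta_k)/\beta$, which is $\ell$-Lipschitz. A subscript $k$ on $F$ always refers to this operator, and a subscript $i$ to a block.

\begin{algorithm}[H]
\caption{Exact pseudo gradients \citep{ChenLi}}\label{alg:exact}
\begin{algorithmic}[1]
\State Choose $\theta_1\in\Theta$ and a stepsize $0<\eta<1/(2\ell)$.
\For{$k=1,2,\dots$}
\State Choose $x^1=z^1\in\Theta$.
\For{$h=1,\dots,k$}
\State $x^{h+1}=\Pi\big(z^h-\eta F_k(x^h)\big)$, \quad $z^{h+1}=\Pi\big(z^h-\eta F_k(x^{h+1})\big)$.
\EndFor
\State $\theta_{k+1}=\Pi\big(z^{k+1}-\widetilde\eta F_k(z^{k+1})\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The proof of Chen and Li requires $4\Lambda\eta^2+\mu\eta\le1/2$. As $\ell^2\le2\Lambda$, every such stepsize satisfies $\eta<1/(2\ell)$.

\begin{assumption}[Minty condition]\label{a5}
There is $\theta_*\in\Theta$ such that $\ip{F(\theta)}{\theta-\theta_*}\ge0$ for all $\theta\in\Theta$.\footnote{This is the standard sign and the one used in the proofs of Chen and Li. Their definition prints the opposite sign.}
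\end{assumption}

The next two lemmas hold for an arbitrary sequence $(\theta_k)$ in $\Theta$, so they serve both algorithms. Assumptions \ref{a1}--\ref{a3} are in force in this section and the next.

\begin{lemma}[Contraction]\label{lem:contraction}
There is a unique $p_k\in\Theta$ with $p_k=\Pi(\theta_k-\beta F(p_k))$. It satisfies
\begin{equation}\label{eq:vi}
\ip{F_k(p_k)}{w-p_k}\ge0\qquad\text{for all }w\in\Theta.
\end{equation}
For every $z\in\Theta$, every vector $u$ and every $\eta\in(0,\beta]$,
\begin{equation}\label{eq:contraction}
\|\Pi(z-\eta u)-p_k\|\le(1-\eta\mu)\|z-p_k\|+\eta\|u-F_k(z)\|.
\end{equation}
\end{lemma}

\begin{proof}
The map $x\mapsto\Pi(\theta_k-\beta F(x))$ of $\Theta$ into itself has Lipschitz constant $\beta L<1$, so Banach's theorem gives $p_k$. The characterization of $\Pi$ turns the fixed-point equation into \eqref{eq:vi}, and turns \eqref{eq:vi} into $p_k=\Pi(p_k-\eta F_k(p_k))$. The map
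\[
x\mapsto x-\eta F_k(x)=(1-\eta/\beta)x-\eta F(x)+(\eta/\beta)\theta_k
\]
has Lipschitz constant $1-\eta/\beta+\eta L=1-\eta\mu$. Now \eqref{eq:contraction} follows from the nonexpansiveness of $\Pi$ and the triangle inequality.
\end{proof}

We call $e_k=\|\theta_{k+1}-p_k\|$ the error of the $k$th inner loop.

\begin{lemma}[Outer loop]\label{lem:outer}
Under Assumption \ref{a5},
\[
\sum_{k=1}^Kg(\theta_k)^2\le(B_F+\ell\Delta)^2\Big(\Delta^2+2\Delta\sum_{k=1}^Ke_k\Big).
\]
\end{lemma}

\begin{proof}
Since $F_k(\theta_k)=F(\theta_k)$, inequality \eqref{eq:vi} gives, for all $w\in\Theta$,
\[
\ip{F(\theta_k)}{\theta_k-w}\le\ip{F(\theta_k)}{\theta_k-p_k}+\ip{F_k(\theta_k)-F_k(p_k)}{p_k-w}.
\]
Hence $g(\theta_k)\le(B_F+\ell\Delta)\|\theta_k-p_k\|$. Next apply \eqref{eq:three} to $p_k=\Pi(\theta_k-\beta F(p_k))$ with $w=\theta_*$. Its left side is nonnegative by Assumption \ref{a5}, so
\[
\|\theta_k-p_k\|^2\le\|\theta_k-\theta_*\|^2-\|p_k-\theta_*\|^2
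\le\|\theta_k-\theta_*\|^2-\|\theta_{k+1}-\theta_*\|^2+2\Delta e_k .
\]
Summing over $k$ proves the lemma.
\end{proof}

\begin{lemma}[Exact inner loop]\label{lem:inner}
Let $\lambda=1-2\eta\ell$ and $\nu=\lambda\eta\mu/2$. In Algorithm \ref{alg:exact}, $e_k^2\le2\Delta^2(1-\nu)^k$.
\end{lemma}

\begin{proof}
Write $p=p_k$. For $x\in\Theta$, put $y=x-p$, $v=F_k(x)-F_k(p)$ and $q(x)=\ip vy$. We have $\|v-y/\beta\|\le L\|y\|$, so $q(x)\ge\mu\|y\|^2$. We also have $\|v-\ell y/2\|\le(L+\mu/2)\|y\|=\ell\|y\|/2$, and squaring gives $\|v\|^2\le\ell q(x)$. Consequently,
\begin{equation}\label{eq:coco}
\|F_k(x')-F_k(x)\|^2\le2\ell\big(q(x')+q(x)\big)\qquad\text{for all }x,x'\in\Theta.
\end{equation}

Write $x,z,x^+,z^+$ for $x^h,z^h,x^{h+1},z^{h+1}$. Add \eqref{eq:three} for $(y,w)=(z^+,p)$ to \eqref{eq:three} for $(y,w)=(x^+,z^+)$:
\begin{align*}
\|z^+-p\|^2\le{}&\|z-p\|^2-\|x^+-z\|^2-2\eta\ip{F_k(x^+)}{x^+-p}\\
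&+2\eta\ip{F_k(x^+)-F_k(x)}{x^+-z^+}-\|x^+-z^+\|^2 .
\end{align*}
The inner product in the first line is at least $q(x^+)$ by \eqref{eq:vi}. The second line is at most $\eta^2\|F_k(x^+)-F_k(x)\|^2$, to which \eqref{eq:coco} applies. Thus $\Phi_h=\|z^h-p\|^2+\eta q(x^h)$ satisfies
\begin{align*}
\Phi_h-\Phi_{h+1}&\ge\|x^+-z\|^2+\lambda\eta q(x^+)+\lambda\eta q(x)\\
&\ge2\nu\big(\|x^+-z\|^2+\|x^+-p\|^2\big)+\nu\eta q(x)\ \ge\ \nu\Phi_h,
\end{align*}
where we used $0<2\nu\le\lambda\le1$. Finally, $\Phi_1\le(1+\eta\ell)\Delta^2\le2\Delta^2$, and $e_k\le\|z^{k+1}-p\|$ by \eqref{eq:contraction} with stepsize $\widetilde\eta$.
\end{proof}

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a5}, Algorithm \ref{alg:exact} satisfies $\sum_{k\ge1}g(\theta_k)^2\le C$. Moreover, the following are equivalent:
\begin{itemize}
\item[(a)] condition \eqref{eq:E} holds;
\item[(b)] for all initial values, $R(\theta_k)\to0$;
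\item[(c)] for all initial values, $(\theta_k)$ is a $k^{1/2}$-weighted asymptotic Nash equilibrium.
\end{itemize}
If $R\le Mg$, then $\epsilon_K\le CMK^{-1/2}$.
\end{theorem}

\begin{proof}
The errors $e_k$ are summable by Lemma \ref{lem:inner}, so Lemma \ref{lem:outer} gives the first claim. In particular $g(\theta_k)\to0$, and (a) implies (b) by Lemma \ref{lem:compact}. By \eqref{eq:weights}, (b) implies (c).

Suppose that (c) holds and $g(\hat\theta)=0$. Then $\Pi(\hat\theta-\eta F(\hat\theta))=\hat\theta$ for every $\eta>0$. If all initial values equal $\hat\theta$, so do all iterates. Hence $\epsilon_K=R(\hat\theta)$ for every $K$, which forces $R(\hat\theta)=0$. This proves (a).

The rate follows from the first claim, \eqref{eq:weights} and the Cauchy--Schwarz inequality.
\end{proof}

For comparison, the rate stated in Lemma 19 of \citet{ChenLi} is of order $M_1K^{-1/4}$.

\section{Convergence with Unknown Pseudo Gradients}\label{sec:unknown}

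We now replace $F$ by the truncated G(PO)MDP estimator
\[
\hat F_i(\theta)=-\frac1{K_1}\sum_{n=1}^{K_1}\sum_{t=0}^T\gamma^tr_{i,t}^{(n)}S_{i,t}^{(n)}(\theta),
\]
where $n$ indexes $K_1$ independent trajectories generated by $\pi_\theta$. Every evaluation uses fresh trajectories. Put $\hat F_k(x)=\hat F(x)+(x-\theta_k)/\beta$. Agent $i$ can compute its block of each update without seeing the actions or rewards of the others.

\begin{algorithm}[H]
\caption{Unknown pseudo gradients \citep{ChenLi}}\label{alg:sampled}
\begin{algorithmic}[1]
\State Choose $\theta_1\in\Theta$, integers $K,K_1,T$, and stepsizes $\eta_h=l_1h^{-2/3}$ with $0<l_1\le\beta$.
\For{$k=1,\dots,K$}
\State Choose $x^1=z^1\in\Theta$.
\For{$h=1,\dots,k$}
\State $x^{h+1}=\Pi\big(z^h-\eta_h\hat F_k(x^h)\big)$, \quad $z^{h+1}=\Pi\big(z^h-\eta_h\hat F_k(x^{h+1})\big)$.
\EndFor
\State $\theta_{k+1}=\Pi\big(z^{k+1}-\widetilde\eta\hat F_k(z^{k+1})\big)$.
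\EndFor
\end{algorithmic}
\end{algorithm}

The choice of Chen and Li satisfies $l_1\le1/(2\sqrt{6\Lambda})<\beta$, so it is included.

\subsection{Error of the Estimator}

\begin{lemma}\label{lem:estimator}
For every $\theta\in\Theta$, we have $\|\hat F(\theta)\|\le B_F$ and
\[
\E\|\hat F(\theta)-F(\theta)\|\le\sigma:=B_F\big(K_1^{-1/2}+(T+2)\gamma^{T+1}\big).
\]
\end{lemma}

\begin{proof}
The estimator is the average of $K_1$ independent, identically distributed vectors of norm at most $B_F$. Hence $\E\|\hat F-\E\hat F\|^2\le B_F^2/K_1$. By \eqref{eq:gradient}, the bias has norm at most $\sqrt N\,U_RB_\Theta\sum_{t>T}(t+1)\gamma^t\le B_F(T+2)\gamma^{T+1}$.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg:sampled}}

\begin{lemma}[Sampled inner loop]\label{lem:sampled}
In Algorithm \ref{alg:sampled}, $\E e_k\le C(k^{-2/3}+\sigma)$.
\end{lemma}

\begin{proof}
Let $G=B_F+\Delta/\beta$. Since $\|\hat F_k\|\le G$, we have $\|x^{h+1}-z^h\|\le G\eta_h$. Therefore
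\[
\|\hat F_k(x^{h+1})-F_k(z^h)\|\le\|\hat F(x^{h+1})-F(x^{h+1})\|+\ell G\eta_h .
\]
Insert this into \eqref{eq:contraction} and apply Lemma \ref{lem:estimator} conditionally on the past. Then $u_h=\E\|z^h-p_k\|$ satisfies
\[
u_{h+1}\le(1-\mu\eta_h)u_h+\eta_h(\sigma+\ell G\eta_h).
\]
Put $m=(\sigma+2\ell G\eta_k)/\mu$. For $k/2\le h\le k$ we have $\eta_k\le\eta_h\le2\eta_k$, and so $(u_{h+1}-m)_+\le(1-\mu\eta_k)(u_h-m)_+$. There are at least $k/2$ such indices, and $u_h\le\Delta$. Hence
\[
u_{k+1}\le m+\Delta\exp(-\mu l_1k^{1/3}/2)\le C(k^{-2/3}+\sigma).
\]
One more application of \eqref{eq:contraction} gives $\E e_k\le u_{k+1}+\widetilde\eta\sigma$.
\end{proof}

\begin{theorem}\label{thm:sampled}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a5}, Algorithm \ref{alg:sampled} satisfies
\begin{equation}\label{eq:rate}
\E\,\frac1K\sum_{k=1}^Kg(\theta_k)\le C\big(K^{-1/3}+\sqrt\sigma\big).
\end{equation}
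If \eqref{eq:E} holds and $K_1\ge K$, then the iterates form a $k^{1/4}$-weighted asymptotic Nash equilibrium in probability as $K,T\to\infty$. That is, for all $\varepsilon,\delta>0$ there are $K_0$ and $T_0$ such that
\[
\mathbb P\{\epsilon_K\le\varepsilon\}\ge1-\delta\qquad\text{whenever }K\ge K_0\text{ and }T\ge T_0.
\]
If $R\le Mg$, then $\E\epsilon_K\le CM(K^{-1/3}+\sqrt\sigma)$.
\end{theorem}

\begin{proof}
By Jensen's inequality and Lemmas \ref{lem:outer} and \ref{lem:sampled}, the square of the left side of \eqref{eq:rate} is at most
\[
\frac CK\Big(1+\sum_{k=1}^K(k^{-2/3}+\sigma)\Big)\le C(K^{-2/3}+\sigma).
\]
This proves \eqref{eq:rate} and, with \eqref{eq:weights}, the last claim. Under \eqref{eq:E}, Lemma \ref{lem:compact} and \eqref{eq:weights} give $\E\epsilon_K\le2\varepsilon'+CM_{\varepsilon'}(K^{-1/3}+\sqrt\sigma)$ for every $\varepsilon'>0$. Thus $\E\epsilon_K\to0$ as $K,T\to\infty$, and Markov's inequality completes the proof.
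\end{proof}

\begin{remark}
The same proof gives a bound with logarithmic dependence on $1/\delta$. By \citet[Theorem 3.5]{Pinelis}, the mean of $n$ independent centered Euclidean vectors of norm at most $b$ has norm exceeding $r$ with probability at most $2\exp(-nr^2/(2b^2))$. Algorithm \ref{alg:sampled} uses at most $3K^2$ estimates. So, with probability at least $1-\delta$, all their errors are at most
\[
\sigma_\delta=B_F\Big(\sqrt{8\log(6K^2/\delta)/K_1}+(T+2)\gamma^{T+1}\Big).
\]
On this event the proof of Lemma \ref{lem:sampled} applies without expectations. If $R\le Mg$, we obtain $\epsilon_K\le CM(K^{-1/3}+\sigma_\delta^{1/2})$. For $K_1=K$, the bound stated in Lemma 22 of \citet{ChenLi} is of order $M_1(K^{-1/6}+\sigma_\delta^{1/4})$.
\end{remark}

\begin{remark}
Consider a finite game satisfying Assumptions \ref{a1}, \ref{a4} and \ref{a5}. The $\alpha$-greedy direct parameterization has probabilities bounded away from zero, so it satisfies Assumptions \ref{a2} and \ref{a3}. By Proposition \ref{prop:closure}, both theorems apply to it without further hypotheses. The direct parameterization violates Assumption \ref{a3} at the boundary. However, $J_i$ and $d^\theta$ are then rational functions of $\theta$ without poles on $\Theta$. Thus $F$ is bounded and Lipschitz, and $J_i$ and $d^\theta$ are continuous. Proposition \ref{prop:closure} and Theorem \ref{thm:exact} use Assumption \ref{a3} only through these facts, so they remain valid.
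\end{remark}

\section{Examples}\label{sec:examples}

We show that the three amendments in the introduction are needed. Consider one agent with $\mathcal S=\mathcal A_1=\{-1,1\}$, $\gamma=1/2$, a uniform initial state, and $s(t+1)=a(t)$. For $\theta$ in a closed interval $\Theta\subseteq[-1/2,1/2]$ and constants $b$ and $c$, let
\[
\pi_\theta(a\mid s)=\frac{1+\theta a}2,\qquad r(s,a)=b\,sa+c\,a+s-\frac a2 .
\]
The dynamics and policies follow Example 1 of \citet{Bhandari}. The term $s-a/2$ is a shaping reward \citep{Ng}, whose discounted sum telescopes. Assumptions \ref{a1}--\ref{a4} hold, and $M_1\le3$ because $1/4\le d^\theta\le3/4$. The actions are independent with mean $\theta$. Hence the total reward and its truncation at time $T$ are
\[
J(\theta)=b\theta^2+2c\theta,\qquad
J^T(\theta)=(1-2^{-T})b\theta^2+(2-2^{-T})c\theta-2^{-T-1}\theta,
\]
and $\E\hat F=-(J^T)'$. Examples with any number of agents are obtained by adding agents with zero reward and no influence on the game.

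\begin{example}[Condition \eqref{eq:E} cannot be omitted]\label{ex:E}
Take $b=1$, $c=0$ and $\Theta=[0,1/2]$. Then $F(\theta)=-2\theta$, and Assumption \ref{a5} holds with $\theta_*=1/2$. (Its version with the opposite sign holds with $\theta_*=0$.) But $g(0)=0$ and $R(0)=1/4$, so gradient domination fails. Let all initial values be $0$. Algorithm \ref{alg:exact} never moves, whatever its stepsize, and $\epsilon_K=1/4$ for all $K$.

Algorithm \ref{alg:sampled} also stays at $0$ as long as every estimate $\hat F(0)$ is nonnegative. Here $\E\hat F(0)=2^{-T-1}>0$. For $K_1=K$, Hoeffding's inequality and a union bound over the estimates give
\[
\mathbb P\{\epsilon_K=1/4\}\ge1-3K^2\exp\big(-4^{-T-1}K/(2B_F^2)\big).
\]
For every $T$, the right side tends to $1$ as $K\to\infty$. Thus Assumptions \ref{a1}--\ref{a5} alone imply neither Theorem 20 nor Theorem 23 of \citet{ChenLi}. The error is in the proof of their Lemma 11, where the supremum of a density ratio is taken out of an integral whose integrand can change sign. In this example that integrand is a positive multiple of $A^0(s,w)=sw$.
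\end{example}

\begin{example}[A fixed horizon is not enough]
Given $T$, take $b=0$, $c=2^{-T-3}$ and $\Theta=[0,1/2]$. Then $J$ is linear and increasing, so \eqref{eq:E} and Assumption \ref{a5} hold, and $R(0)=c>0$. However, $\E\hat F(0)\ge2^{-T-2}$. As in Example \ref{ex:E}, Algorithm \ref{alg:sampled} started at $0$ with $K_1=K$ has $\mathbb P\{\epsilon_K=c\}\to1$.
\end{example}

\begin{example}[The printed stepsize interval is too large]
Algorithm 1 of \citet{ChenLi} displays the condition
\[
0<\eta<\min\Big\{\frac1\mu,\ \frac{\sqrt{\mu^2+32\Lambda}-\mu}{16},\ \frac{\sqrt{\mu^2+8\Lambda}-\mu}{32}\Big\},
\]
in which the last two denominators lack a factor $\Lambda$. Take $b=-1$, $c=0$ and $\Theta=[-1/2,1/2]$. Then $F(\theta)=2\theta$ and $R(\theta)=\theta^2$, so \eqref{eq:E} and Assumption \ref{a5} hold. Their constant $L$ exceeds $9$ here. If $\beta$ is chosen so that $\mu=1/2$, the displayed condition allows $\eta=1$.

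Start each inner loop at $1/2$. Since $F_k(1/2)\ge1$ and $F_k(-1/2)\le-1$, every inner iterate equals $\pm1/2$. Using $\widetilde\eta\ell\le1/\sqrt2$ and $\widetilde\eta\le\beta/2$, we obtain
\[
|\theta_{k+1}|\ge\frac12-\widetilde\eta\Big(\frac\ell2+\frac{|\theta_k|}\beta\Big)>\frac18-\frac{|\theta_k|}2 .
\]
So one of any two consecutive iterates exceeds $1/12$ in absolute value, and $\epsilon_K$ does not tend to $0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The convergence of both algorithms reduces to the contraction inequality \eqref{eq:contraction} and one telescoping sum, with one energy estimate added for the constant stepsize. Under the original assumptions, this gives convergence of the first-order gap. Condition \eqref{eq:E} turns it into convergence of the Nash gap. With exact pseudo gradients, \eqref{eq:E} characterizes the games in which this happens from all initial values. With sampled pseudo gradients, \eqref{eq:E} is sufficient and cannot be omitted. We do not claim that it is necessary in each individual game, since sampling noise may move the iterates away from some first-order equilibria.

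\appendix
\section*{Appendix A\quad Proof of Proposition \ref{prop:closure}}

The argument follows \citet{Bhandari}. Fix $\theta$ and $i$, and write $A=A_i^\theta$ and $V=V_i^\theta$. Take the expectation of the telescoping series $\sum_t\gamma^t\big(r_{i,t}+\gamma V(s(t+1))-V(s(t))\big)$ under the parameter $(w_i,\theta_{-i})$. This gives the performance difference identity of \citet{Kakade}:
\begin{equation}\label{eq:pd}
J_i(w_i,\theta_{-i})-J_i(\theta)=\frac1{1-\gamma}\int A(s,w_i)\,d^{(w_i,\theta_{-i})}(s)\,\mathrm ds .
\end{equation}
Put $A^+(s)=A(s,w_i^+)$. By closure, $A^+\ge A(\cdot,w_i)$ for all $w_i$. In particular, $A^+\ge A(\cdot,\theta_i)=0$.

For $\xi\in(0,1]$, let $w_i^\xi=(1-\xi)\theta_i+\xi w_i^+$. Concavity gives $\pi_{w_i^\xi}\ge(1-\xi)\pi_{\theta_i}+\xi\pi_{w_i^+}$. At each state both sides integrate to one, so they agree almost everywhere. Hence $A(\cdot,w_i^\xi)=\xi A^+$. Substitute $w_i^\xi$ into \eqref{eq:pd}, divide by $\xi$, and let $\xi\downarrow0$. The integral of a bounded function against $d^\vartheta$ is continuous in $\vartheta$ by \eqref{eq:law}, so
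\begin{equation}\label{eq:derivative}
\frac1{1-\gamma}\int A^+(s)\,d^\theta(s)\,\mathrm ds=\ip{F_i(\theta)}{\theta_i-w_i^+}\le g(\theta).
\end{equation}
If $g(\theta)=0$, then $A^+=0$ almost everywhere by Assumption \ref{a4}, and \eqref{eq:pd} gives $R_i(\theta)=0$. This proves \eqref{eq:E}. If $M_1<\infty$, the integrand in \eqref{eq:pd} is at most $M_1A^+d^\theta$, and \eqref{eq:derivative} gives $R_i(\theta)\le M_1g(\theta)$. \qed

\end{document}
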